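# LOCALITY OF ARRIVAL RATE ESTIMATORS OVER BERNSTEIN AND SUM-OF-SQUARES POLYNOMIAL SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative spline estimators of Poisson arrival rates can be computed by decomposition methods in which only adjacent polynomial pieces communicate. It is investigated when the maximum likelihood estimator is itself *local*, that is, when the effect of distant arrivals decays exponentially, uniformly in the number of pieces. We consider periodic tensor product splines of degree $m$ and class $C^k$, $1\le k<m$, on a uniform mesh. Arrivals are counted in at least $m+1$ bins per piece and axis, and the counts are positive and within a bounded ratio of each other. In two or more variables, the estimator with nonnegative Bernstein coefficients is local if and only if $m\ge 2k+1$ or $m=2$, whereas the weighted-sum-of-squares estimator is never local. In the nonlocal cases, for a large enough ratio of counts, the best method using $r$ rounds of communication between neighbors has a worst-case root mean square error of exact order $1/r$. The exception is sums of squares with multiple knots, where the order is shown to lie between $1/r^2$ and $1/r$. In one variable with simple knots, the sum-of-squares estimator is always local, while the cubic Bernstein estimator is not.

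## 1. Introduction

Splines owe much of their popularity to their locality. For least squares approximation this is a theorem: the effect of the data at one place on the fit at another decays exponentially in the number of knots between them [5]. An arrival rate, however, must be nonnegative, and the constraint makes the estimator a nonlinear function of the data.

Nonnegativity can be imposed in several ways. Requiring nonnegative B-spline coefficients limits the order of approximation [3]. The full cone of nonnegative cubic splines is used for univariate arrival rates in [1]. For several variables, Papp and Alizadeh [10] require every polynomial piece either to have nonnegative Bernstein coefficients or to be a weighted sum of squares (WSOS). Since only adjacent pieces are coupled, they solve the model with the decomposition method of [12].

This raises a question: *is the resulting estimator still local?* If it is not, then no method that only exchanges information between adjacent pieces can converge linearly at a rate independent of the mesh.

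The closest general results do not decide this. Shin, Anitescu and Zavala [15] prove exponential decay of sensitivity for nonlinear programs on graphs, assuming that the active constraints are uniformly linearly independent. See also [4] for equality constraints. Here the active constraints depend on the data and may be linearly dependent. Rebeschini and Tatikonda [11] study network flows, and expect polynomial decay on grids, but there a conservation law is part of the model. Lebair and Shen [9] prove uniform Lipschitz bounds for univariate splines with constraints on the B-spline coefficients.

This paper answers the question for both cones in every dimension $d\ge2$, for all degrees $m$ and orders of differentiability $1\le k<m$. The setting is a uniform periodic mesh with positive, comparable bin counts. Apart from quadratics, the Bernstein estimator becomes local exactly at degree $2k+1$. No degree makes the WSOS estimator local. For the splines with simple knots used in [10], only the quadratic Bernstein estimator is local. We also show that the obstruction for sums of squares disappears in one variable when the knots are simple.

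The model and the main theorem are given in Section 2. Section 3 derives lower bounds from long chains of active constraints. Sections 4 and 5 treat the two cones.

## 2. Maximum likelihood estimation and local methods

**2.1. The model.** We measure length in pieces. Thus $\Delta=(\mathbb R/L\mathbb Z)^d$, with $L\ge 2m+2$, is divided into unit cubes $P$, and refining the mesh means increasing $L$. A *spline* is a tensor product spline of degree $m$ and class $C^k$ in each variable, where $1\le k<m$. Its knots are the integers, with multiplicity $\nu=m-k$. They are *simple* if $\nu=1$.

Let $\mathcal K$ be the cone of splines whose pieces, shifted to $[0,1]^d$, lie in a cone $\Sigma$. There are two choices.

- The *Bernstein cone* consists of the polynomials with nonnegative coefficients in the tensor product Bernstein basis of degree $m$.
- The *WSOS cone* consists of the sums of terms $wg^2$ of degree at most $m$ in each variable, where $w$ is a product of factors $x_i$ and $1-x_i$.

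Both cones are closed and contain $1$ in their interior [10]. By the Markov–Lukács theorem, the WSOS cone contains every product $\prod_i p_i(x_i)$ of polynomials of degree at most $m$ that are nonnegative on $[0,1]$.

Each piece is divided into $q^d$ equal cubic bins $\Delta_i$, with $q\ge m+1$. We write $v_i=\int_{\Delta_i}v$ and $\|v\|_P=\max_P|v|$. The bin integrals determine a polynomial piece, so $\sum_{\Delta_i\subset P}v_i^2$ is comparable to $\|v\|_P^2$.

Given counts $n=(n_i)$, the estimator $\hat\lambda_n$ of [10] maximizes
$$f_n(\lambda)=-\int_\Delta\lambda+\sum_i n_i\ln\lambda_i$$
over $\mathcal K$. We assume that the counts are positive and within a ratio $\kappa$ of each other. The maximizer then exists and is unique. Since $\hat\lambda_{tn}=t\hat\lambda_n$, we let $n_i$ be any real number in $[1,\kappa]$. By continuity, our lower bounds also hold for rescaled integer counts.

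Positive constants $c$ and $C$ may depend on $d,m,k,q,\kappa$, but never on $L$ or the counts. Distances are in the maximum norm.

**Definition 1.** The estimator is *local* if for every $\kappa$ there are $c,C>0$ such that $\|\hat\lambda_n-\hat\lambda_{n'}\|_P\le Ce^{-cr}$ whenever $n$ and $n'$ agree on all pieces within distance $r$ of $P$.

An *$r$-local method* returns a piecewise polynomial $\tilde\lambda_n$ whose restriction to each piece depends on $n$ only through the counts within distance $r$. We set
$$\operatorname{err}(r)=\inf_{r\text{-local methods}}\ \sup_{L,n}\Big(L^{-d}\int_\Delta(\tilde\lambda_n-\hat\lambda_n)^2\Big)^{1/2}.$$

Any algorithm with $r$ rounds of communication between adjacent pieces is $r$-local. In particular, $r$ steps of Algorithm 1 in [10] form an $O(r)$-local method, provided that its parameters, starting point and iteration schedule do not depend on the data. For a local estimator $\operatorname{err}(r)\le Ce^{-cr}$, since each piece can replace the counts it does not see by $1$.

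**Theorem 2.** *In the above model the following hold, with the lower bounds valid for all sufficiently large $\kappa$.*

(a) *Let $d\ge2$. The Bernstein estimator is local if $m\ge2k+1$ or $m=2$. Otherwise it is not local, and $c/r\le\operatorname{err}(r)\le C/r$.*

(b) *Let $d\ge 2$. The WSOS estimator is not local, and $c/r^2\le\operatorname{err}(r)\le C/r$. For simple knots, $\operatorname{err}(r)\ge c/r$.*

(c) *Let $d=1$, with simple knots. The WSOS estimator is local for every $m$. The Bernstein estimator is not local for $m=3$.*

We use the following standard facts on univariate splines; see [2, Chapters IX–XIII] and [14, Chapter 4]. The B-splines $N_l$ are numbered so that $N_{j\nu},\dots,N_{j\nu+k}$ are the ones that do not vanish at the knot $j$.

- **(F1)** The B-splines sum to $1$ and have nonnegative Bernstein coefficients. Those that do not vanish on a piece form a basis of the polynomials there.
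- **(F2)** Neither a spline nor its sequence of Bernstein coefficients has more sign changes than its sequence of B-spline coefficients. For periodic splines this holds per period.
- **(F3)** Let $z_1\le\dots\le z_M$ be integers, none repeated more than $k+1$ times. Hermite interpolation at these nodes by $N_{l+1},\dots,N_{l+M}$ is uniquely solvable if $N_{l+i}(z_i)\ne0$ for every $i$.
- **(F4)** Suppose that a continuous spline of degree $m$ on a closed interval vanishes on no subinterval, and that its (arbitrary) interior knots have total multiplicity $K$. Then it has at most $m+K$ zeros, counted by order of vanishing.

**2.2. Uniform estimates.** The estimates of this subsection follow the pattern of Caccioppoli's inequality for elliptic equations. For $\lambda\in\mathcal K$ with positive bin integrals put
$$\mu(v)=-\nabla f_n(\lambda)v=\sum_i(1-n_i/\lambda_i)v_i .$$
Then $\lambda=\hat\lambda_n$ if and only if $\mu\ge0$ on $\mathcal K$ and $\mu(\lambda)=0$.

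Choose a point $\xi_l$ in the support of each tensor product B-spline $N_l$. For a function $h$ and a spline $v=\sum c_lN_l$, let $h\star v=\sum h(\xi_l)c_lN_l$. Let $h_P$ be the value of $h$ at the center of $P$, and $\operatorname{osc}_Ph$ its oscillation within distance $m+1$ of $P$. By (F1),
$$\|h\star v-h_Pv\|_P\le C\,(\operatorname{osc}_Ph)\,\|v\|_P. \tag{1}$$

The *exponential weight at $P_0$* is the $L$-periodization of $\prod_i\operatorname{sech}(\varepsilon x_i)$, with $x$ measured from the center of $P_0$ and $0<\varepsilon\le1$. Its derivatives of orders $1,\dots,m$ are at most $C\varepsilon h$ in absolute value. Moreover, $h_{P_0}\ge1$, and the sum of $h_P$ over the pieces at distance at least $r\ge 0$ from $P_0$ is at most $C_\varepsilon e^{-\varepsilon r/2}$.

**Lemma 3.** *The estimator $\lambda=\hat\lambda_n$ satisfies $\lambda_i\ge c$ and $\|\lambda\|_P\le C$. Furthermore, $\mu=\sum_P\mu_P$, where $\mu_P$ is a functional on the polynomials on $P$ that is nonnegative on $\Sigma$, vanishes at $\lambda$, and has norm at most $C$.*

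*Proof.* Since $N_l\in\mathcal K$, we have $0\le\mu(N_l)\le\int N_l\le C$. The first inequality and (F1) give $\lambda_i\ge c$.

The spline $1$ is interior to the product of the cones $\Sigma$ over all pieces. By Krein's extension theorem, $\mu$ extends to a nonnegative functional on that product, which gives the $\mu_P$. Each $\mu_P(\lambda)$ vanishes because $\mu(\lambda)=0$. Also $\mu_P(1)=\sum_l\mu_P(N_l)\le C$, which bounds the norm.

The functionals
$$R_P(v)=\sum_{\Delta_i\subset P}(1-n_i/\lambda_i)v_i-\mu_P(v)$$
are therefore uniformly bounded, and their sum vanishes on every spline. Applying this to $h\star v$ and using (1), we get
$$\Big|\sum_Ph_PR_P(v)\Big|\le C\sum_P(\operatorname{osc}_Ph)\|v\|_P. \tag{2}$$
Now $R_P(\lambda)=\int_P\lambda-\sum_{\Delta_i\subset P}n_i\ge c\|\lambda\|_P-C$. With $v=\lambda$ and the exponential weight at $P_0$ for a small fixed $\varepsilon$, (2) gives $\|\lambda\|_{P_0}\le C$. □

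Let primes refer to a second vector of counts $n'$, and put $u=\lambda-\lambda'$. Where $n_i=n_i'$, bin $i$ contributes $n_iu_iv_i/(\lambda_i\lambda_i')$ to $(\mu-\mu')(v)$. Suppose that the counts agree within distance $r$ of $P_0$, and let $h$ be the exponential weight at $P_0$. For all small $\varepsilon$, Lemma 3 and (1) give
$$(\mu-\mu')(h\star u)\ge c\sum_Ph_P\|u\|_P^2-C_\varepsilon e^{-\varepsilon r/2}, \tag{3}$$
with $c$ independent of $\varepsilon$.

**Proposition 4.** *For both cones, $\operatorname{err}(r)\le C/r$.*

*Proof.* We may assume that $r$ is large and $L>r$. Cut $\Delta$ into boxes with sides between $r/8$ and $r/4$. For each box, replace the counts farther than $r/2$ from it by $1$, and report the resulting estimator $\lambda'$ on the box. This method is $r$-local.

On every piece where the counts are unchanged,
$$(R_P-R_P')(u)=\sum_{\Delta_i\subset P}\frac{n_iu_i^2}{\lambda_i\lambda_i'}+\mu_P(\lambda')+\mu_P'(\lambda)\ge c\|u\|_P^2 .$$
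Let $\chi\ge0$ be $C/r$-Lipschitz, equal to $1$ on the box and to $0$ beyond distance $r/4$ from it. Applying (2) to both sets of counts with $h=\chi^2$ gives
$$\sum_P\chi_P^2\|u\|_P^2\le \frac Cr\sum_P\chi_P\|u\|_P+Cr^{d-2}.$$
By the Cauchy–Schwarz inequality, the left side is at most $Cr^{d-2}$. Summing over the boxes completes the proof. □

## 3. Chains of active constraints

A perturbation can travel far if the active constraints force some quantity to have the same value all along a chain of pieces. The next lemma makes this precise. Its proof is a form of the principle of virtual work.

Let $d=2$, with variables $x,y$. Fix a period $p$, and let $L$ be a large multiple of $p$. If the counts are $p$-periodic in $y$, then so is the estimator, by uniqueness. We consider only such counts and splines, and take the likelihood and all sums over one strip of width $p$.

**Lemma 5.** *Let $\gamma\in\{0,1\}$. Let $s\in\mathcal K$ and $w$ be fixed splines of period $p$ in both variables. Let $\ell_0$ and $\pi_0$ be fixed linear functionals, each involving finitely many pieces. Denote their translates by $jp$ along the $x$ axis by $\ell_j$ and $\pi_j$, and put $\pi=\sum_{0\le j<L/p}\pi_j$. Assume the following, with constants independent of $L$.*

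(i) *The spline $s$ vanishes identically on no piece, and $s+tw+Ct^2\in\mathcal K$ for small $t\ge0$.*

(ii) *$\pi\ge0$ on $\mathcal K$, $\pi(s)=\pi(w)=0$, and $\ell_0(w)\ne0$.*

(iii) *Whenever $s+u\in\mathcal K$ and $0<\tau\le1$, we have for every $j$*
$$|\ell_0(u)-\ell_j(u)|\le C_0\Big(\pi(u)/\tau+\gamma\tau\sum_P\|u\|_P\Big).$$

*Then $\operatorname{err}(r)\ge cr^{-1-\gamma}$ in every dimension $d\ge2$, for all sufficiently large $\kappa$. If the variable $y$ is absent, the same holds for $d=1$.*

*Proof.* We may assume that $\ell_0(w)>0$. Write $\pi(v)=\sum\alpha_iv_i$ and $\ell_0(v)=\sum\beta_iv_i$, with bounded coefficients and a bounded number of nonzero $\beta_i$. For a small fixed $\eta>0$ put
$$n_i=s_i(1-\eta\alpha_i),\qquad n_i'=n_i+\eta\tau s_i\beta_i/C_0 .$$
These counts lie between two positive constants, so a fixed rescaling puts them in $[1,\kappa]$. Since $\nabla f_n(s)=-\eta\pi$, we have $\hat\lambda_n=s$. Also $\nabla f_{n'}(s)=\eta(\tau\ell_0/C_0-\pi)$.

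Write $\hat\lambda_{n'}=s+u$ and $G=f_{n'}(s+u)-f_{n'}(s)$. The feasible point in (i) shows that $G\ge c\tau t-CLt^2$ for small $t$. Hence $G\ge c\tau^2/L$.

On the other hand, Lemma 3 shows that $f_{n'}$ is uniformly strongly concave between $s$ and $s+u$. Using (iii),
$$\begin{aligned}G&\le\eta\big(\tau\ell_0(u)/C_0-\pi(u)\big)-c\sum_P\|u\|_P^2\\
&\le\eta\tau\ell_j(u)/C_0+\sum_P\big(\eta\gamma\tau^2\|u\|_P-c\|u\|_P^2\big)\\
&\le\eta\tau\ell_j(u)/C_0+C\gamma L\tau^4 .\end{aligned}$$
Take $\tau=1$ if $\gamma=0$, and a small multiple of $1/L$ if $\gamma=1$. Then $\ell_j(u)\ge cL^{-1-\gamma}$ for every $j$.

Choose $L$ close to $8r$, with $r$ large. The two sets of counts differ only at bounded $|x|$, so an $r$-local method returns the same answer for both on at least half of the torus. The root mean square of $u$ there is at least $cL^{-1-\gamma}$. One of the two answers must be in error by half this amount.

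For $d>2$, take counts that do not depend on the remaining variables. Integrating a spline in $\mathcal K$ over those variables gives a spline in the bivariate cone. Hence the bivariate estimator, suitably scaled, satisfies the optimality conditions in $d$ variables. □

**Example 6** (Univariate cubic splines). Let $d=1$, $m=3$ and $k=2$. In terms of the B-spline coefficients, the Bernstein cone is given by $2c_l+c_{l\pm1}\ge0$. Take $p=2$, let $s=w$ have the coefficients $c_{2j}=-1$ and $c_{2j+1}=2$, and put
$$\pi_0=(2c_0+c_{-1})+(2c_0+c_1),\qquad \ell_0=c_1 .$$
If $s+u\in\mathcal K$, both brackets are nonnegative at $u$, so $|\ell_j(u)-\ell_{j-1}(u)|\le\pi_j(u)$. Lemma 5 applies with $\gamma=0$. This proves the second assertion of Theorem 2(c).

## 4. Piecewise Bernstein polynomial splines

Denote the $i$th Bernstein coefficient of a univariate spline $v$ on $[j,j+1]$ by $v[j+i/m]$, and call the points of $\frac1m\mathbb Z$ *sites*. Bivariate coefficients are written $v[t,t']$.

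**4.1. High degree.**

**Proposition 7.** *If $m\ge2k+1$ or $m=2$, the Bernstein estimator is local.*

*Proof.* Suppose that $m\ge2k+1$. The $k+1$ univariate B-splines that do not vanish at a knot have nonzero coefficients only at sites within $k/m$ of that knot. Put them in one group. Every other B-spline is a single Bernstein polynomial, with index strictly between $k$ and $m-k$. Let it form a group by itself. Each site then involves only one group. In several variables, take products of groups.

If $m=2$, the B-spline coefficients are among the Bernstein coefficients, and the others are averages of them. In this case let every B-spline form a group.

In both cases a spline $v=\sum_gv_g$ lies in $\mathcal K$ if and only if each group component $v_g$ does. Hence $\mu(\lambda_g)=\mu'(\lambda'_g)=0$, and
$$(\mu-\mu')(u_g)=-\mu(\lambda_g')-\mu'(\lambda_g)\le0 .$$
Choose the same point $\xi_l$ for all members of a group. Then the left side of (3) is nonpositive, and the assertion follows. □

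**4.2. Low degree.** For $m\le2k$ we build a chain in the plane, in the shape of a staircase. Its links are extreme rays of the univariate cone.

**Lemma 8.** *Let $2\le k<m\le2k$. There are a positive integer $\rho$, sites $t_i=t_0+i\rho$ $(i\in\mathbb Z)$, and univariate splines $b,\psi,v$ with the following properties.*

(a) *$b$ is $\rho$-periodic, $b[t_i]=0$, and $b[t]>0$ at all other sites.*

(b) *$\psi$ has compact support, $\psi[t_0]=1$, and $\psi[t_i]=0$ for $i\ne0$.*

(c) *$v$ has compact support and nonnegative Bernstein coefficients, and $v[t_0],v[t_1]>0$.*

(d) *Let $W$ be the smallest interval containing the support of $v$, enlarged by one piece on each side. Every spline whose coefficients vanish at the sites of $W$ where those of $v$ vanish is a multiple of $v$ on $W$.*

*Proof.* For $0<i<m$ let $Q_i$ be the quadratic polynomial with polar form
$$\Big(\sum_{l=1}^m x_l-i\Big)^2-\sum_{l=1}^mx_l(x_l-1).$$
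Its Bernstein coefficients on $[j,j+1]$ are the values of this form at $x_l\in\{j,j+1\}$. On $[0,1]$ they are $(i'-i)^2$, for $0\le i'\le m$. If all $x_l\le0$ and $X=\sum|x_l|$, the form is at least $(X+i)^2-X^2-X>0$. The case where all $x_l\ge1$ is symmetric. Thus $Q_i[t]>0$ at every site except $t=i/m$, where it is zero.

*Case 1: $\nu<k$, or $\nu$ is even.* The even integers $M_j=2\lceil j\nu/2\rceil$ satisfy
$$j\nu\le M_j\le M_{j+1}\le j\nu+k .$$
Fix a large $J$ and put $M=M_J$. On the span of $N_0,\dots,N_M$, impose a zero of order $M_{j+1}-M_j$ at each knot $j=0,\dots,J-1$. By (F3), these $M$ conditions are independent both on $N_0,\dots,N_{M-1}$ and on $N_1,\dots,N_M$. They therefore define a spline $v$, unique up to scaling, whose first and last B-spline coefficients are nonzero.

The conditions at the knot $j$ say that the coefficients $v[j+i/m]$, $0\le i<M_{j+1}-M_j$, vanish. These form a block of even length. By independence, a small perturbation within the same span can give the entries of all blocks any signs. Suitable alternating signs add $M$ sign changes to those of the Bernstein coefficients of $v$. By (F2), there can be only $M$ in all. Hence the coefficients of $v$ have one sign, which we take to be nonnegative.

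Consider a spline as in (d). It vanishes on the end pieces of $W$, so we may extend it by zero. The sites of the first and of the last nonzero coefficient of $N_l$ increase strictly with $l$. Consequently the spline lies in the span of $N_0,\dots,N_M$. It also satisfies the $M$ conditions, so it is a multiple of $v$. This proves (d).

By (d), $v$ vanishes on no piece between the ends of its support, since otherwise it would split into two splines. The coefficient at a knot is the mean of its two neighbors, so the number of non-integer sites with $v[t]>0$ tends to infinity with $J$. For large $J$, two such sites $t_0,t_1$ differ by an integer $\rho\ge2m+2$. This gives (c). For $\psi$ take a multiple of a B-spline whose coefficient at $t_0$ is positive.

To define $b$, consider the B-splines that do not vanish on the piece containing $t_i$. Give them the coefficients of the translate of one of the quadratics above whose Bernstein coefficient at $t_i$ is zero. Give all remaining B-splines a common large coefficient. Every Bernstein coefficient of $b$ either equals the corresponding one of a translated quadratic, or involves the large coefficient with positive weight. This proves (a).

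*Case 2: $m=2k$ with $k$ odd.* Here a spline is specified by its Taylor polynomials of degree $k$ at the knots. Each of them determines the $2k+1$ nearest Bernstein coefficients, and the only condition is that adjacent knots agree on their common coefficient. At the knot $0$, suitable multiples of $x^k$ and $x^{k-1}$ give the vectors
$$\mathbf a=(-1,0,\dots,0,1),\qquad \mathbf b=(k,1,0,\dots,0,1,k).$$
Take $\rho=1$ and $t_0=(k-1)/m$.

Let $v$ have the vector $\mathbf b+k\mathbf a$ at the knot $0$, the vector $\mathbf b-k\mathbf a$ at the knot $1$, and zero at the other knots. Then (c) holds. The zeros of each of the two vectors determine it up to scaling, and the common coefficient makes the two scales equal. This gives (d).

Let $\psi$ have the vector $(k\mathbf 1-\mathbf b)/(k-1)$ at the knot $0$ and zero at the others. For $b$, use at every knot the vector of $Q_{k-1}$ at $0$, plus the multiple of $\mathbf a$ that makes its two end entries equal. □

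*Proof of Theorem 2(a).* By Propositions 4 and 7, it remains to verify the hypotheses of Lemma 5 with $\gamma=0$ when $2\le k<m\le2k$.

Let $p$ be a multiple of $\rho$ exceeding the length of $W$, and let $\bar v$ be the $p$-periodization of $v$. Put $\psi_i=\psi(\cdot-i\rho)$ and $s(x,y)=b(x)b(y)$. Define $w$ by Gordon's blending formula [7]:
$$w(x,y)=\sum_j\bar v(x+j\rho)\psi_j(y)+\sum_i\psi_i(x)\bar v(y+i\rho)-\sum_{i,j}\bar v[t_{i+j}]\psi_i(x)\psi_j(y).$$
The Bernstein coefficients of $s$ vanish exactly on the rows $[\,\cdot\,,t_j]$ and the columns $[t_i,\cdot\,]$. On these,
$$w[t,t_j]=\bar v[t+j\rho]\ge0,\qquad w[t_i,t]=\bar v[t+i\rho]\ge0 .$$
Hence $s$ plus a small positive multiple of $w$ lies in $\mathcal K$, and (i) holds.

Let $\pi(u)$ be the sum of the coefficients of $u$ at those sites of these rows and columns where the coefficient of $w$ is zero. Let $\ell_0(u)=u[t_0,t_0]$. Then (ii) holds.

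By Lemma 8(d), the univariate functional $g\mapsto v[t_1]g[t_0]-v[t_0]g[t_1]$ is a linear combination of the coefficients $g[t]$ with $t\in W$ and $v[t]=0$. Let $s+u\in\mathcal K$, and apply this to the row $[\,\cdot\,,t_{-i}]$ and the column $[t_{i+1},\cdot\,]$ of $u$. We find that
$$v[t_1]\,u[t_i,t_{-i}]-v[t_0]\,u[t_{i+1},t_{-i}]\quad\text{and}\quad v[t_1]\,u[t_{i+1},t_{-i-1}]-v[t_0]\,u[t_{i+1},t_{-i}]$$
are both bounded in absolute value by a constant times the sum of the nearby terms of $\pi(u)$. The same is then true of $u[t_i,t_{-i}]-u[t_{i+1},t_{-i-1}]$.

For $i=jp/\rho$, periodicity in $y$ gives $u[t_i,t_{-i}]=\ell_j(u)$. Summing along the staircase yields $|\ell_0(u)-\ell_j(u)|\le C\pi(u)$, which implies (iii). □

## 5. Piecewise weighted-sum-of-squares splines

**5.1. Several variables.** The chain now comes from a periodic analogue of Demko's equioscillating spline [6].

**Lemma 9.** *There are a nonnegative $2$-periodic univariate spline $a$ that vanishes identically on no piece, zeros $z_1,\dots,z_\nu$ of $a$, and a functional $\ell$ involving finitely many B-spline coefficients, such that $\ell(a)=1$ and*
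$$\ell(v(\cdot+2))-\ell(v)=\sum_{i=1}^\nu\big(\alpha_iv(z_i)+\beta_iv'(z_i)\big) \tag{4}$$
*for all splines $v$ on $\mathbb R$, with fixed numbers $\alpha_i,\beta_i$.*

*Proof.* The $2$-periodic splines form a space of dimension $2\nu$. Those with B-spline coefficient $c_0=0$ form a subspace of dimension $2\nu-1$, and by (F2) they have at most $2\nu-2$ sign changes per period.

Jones and Karlovitz [8] proved the following. If the elements of an $M$-dimensional subspace of $C[0,2]$ have at most $M-1$ sign changes, then every continuous function has a best uniform approximation from it whose error equioscillates at $M+1$ points.

Approximating a periodic spline with $c_0\ne0$, we obtain a nonzero periodic spline $E$ that takes the values $\pm\|E\|_\infty$ alternately at $2\nu$ points of a period. Let $a=\|E\|_\infty-E$, let $z_1,\dots,z_\nu$ be those of the points where $a=0$, and put $A=\{z_i\}+2\mathbb Z$. By (F2), the B-spline coefficients of $E$ alternate strictly in sign, so $a$ is constant on no piece.

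We claim that *no spline $F$ with $F(x+2)=F(x)+a(x)$ satisfies $F=F'=0$ on $A$.*

Suppose that $F$ does. After adding a generic multiple of $a$, we may assume that $F$ vanishes identically in no gap of $A$. In this argument, count each component of a zero set as one zero. Then $F'$ has distinct zeros at the points of $A$, and a further zero inside every gap. In every gap choose two markers, with $a'>0$ at the first and $a'<0$ at the second.

The derivative $F'$ is a continuous spline of degree $m-1$, with $\nu$ B-splines per piece. For a large integer $N$, define a spline $g$ of this kind as follows. Keep the coefficients of $F'$ for the B-splines that start in $[-2N,2N)$, and require $g(x+4N)=-g(x)$.

Then $g=F'$ on $[-2N+m,2N]$, and $g=Na'+O(1)$ at bounded distance from $2N$. Near $2N$, therefore, $g$ alternates in sign at the markers. Counting between markers there, and as for $F'$ elsewhere, we find two zeros of $g$ for each point of $A$. This makes $8N\nu$ zeros in a full period $8N$.

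At each zero, $g$ either changes sign or touches the axis from one side. So for one choice of sign, $g\pm\varepsilon$ has at least $8N\nu$ sign changes per period for all small $\varepsilon>0$. This is the number of its B-spline coefficients, which must then alternate, by (F2). Letting $\varepsilon\to0$, we see that the coefficients $c_l$ of $g$ have $(-1)^lc_l$ of one weak sign. But $c_{l+4N\nu}=-c_l$, so $g=0$. This contradiction proves the claim.

Let $F_0$ be any spline with $F_0(x+2)=F_0(x)+a(x)$; for example, multiply the $l$th B-spline coefficient of $a$ by $l/(2\nu)$. Its values and derivatives on $A$ are periodic. By the claim, they are not those of a periodic spline. Hence some functional of the form on the right of (4) vanishes on all $2$-periodic splines and equals $1$ at $F_0$.

Express this functional in B-spline coefficients. Its weights sum to zero in every residue class modulo $2\nu$, so it telescopes as in (4), for a unique finitely supported $\ell$. Taking $v=F_0$ gives $\ell(a)=1$. □

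*Proof of the bound $\operatorname{err}(r)\ge c/r^2$ in Theorem 2(b).* Take $p=2$ and
$$s=a(y),\qquad w=a(x),\qquad \pi(u)=\sum_{z\in A}u(z,z_1),\qquad \ell_0(u)=\ell(u(\cdot,z_1)).$$
Conditions (i) and (ii) of Lemma 5 hold. If $s+u\in\mathcal K$, then $v=u(\cdot,z_1)$ is nonnegative and has a Lipschitz derivative. From $v(z\pm\tau)\ge0$ and Taylor's formula,
$$|v'(z)|\le v(z)/\tau+C\tau\max_{[z-1,z+1]}|v| .$$
Summing the translates of (4) gives (iii) with $\gamma=1$. □

**5.2. Simple knots.** A power of $r$ was lost above because $\pi$ controls the derivatives in (4) only indirectly. For simple knots they can be replaced by differences.

*Proof of the bound $\operatorname{err}(r)\ge c/r$ in Theorem 2(b).* Shift the origin so that $N_l$ is centered at $l$, and put
$$E=\sum_l(-1)^lN_l,\qquad S=\sum_l\sin(l\pi/2)N_l,\qquad T=\sum_l\cos(l\pi/2)N_l .$$
Together with $1$, these span the $4$-periodic splines. The Euler spline $E$ is even, attains its maximum only on $2\mathbb Z$, and has $E''(0)<0$ [13].

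By Poisson summation, $T+\mathrm iS$ is a positive multiple of
$$\sum_l\pm(1+4l)^{-m-1}e^{\mathrm i(1+4l)\pi x/2},$$
with a plus sign for $l=0$. Since $\sum_{l\ne0}(1+4l)^{-2}<1$, we get $T(0)>0$ and $S'(0)>0$.

For small $\varepsilon>0$ let $a_+=\max(E+\varepsilon S)-E-\varepsilon S$, and put $a_-(x)=a_+(-x)$. These splines are nonnegative. Their zeros are exactly double, and form the sets
$$A_\pm=\pm\{\delta,\,2-\delta\}+4\mathbb Z,$$
where $\delta>0$ tends to $0$ with $\varepsilon$. Take $p=4$ and
$$s=a_+(x)a_-(y)+a_-(x)a_+(y),\qquad w=(E(x)-E(\delta))\,T(y).$$
Both vanish on $A_+^2\cup A_-^2$. Let $\pi(u)$ be the sum of the values of $u$ on this set.

For $u$ of period $4$ in $y$, define
$$\bar u(x)=u(x,\delta)-u(x,2-\delta)=u(x,-\delta)-u(x,2+\delta).$$
The two expressions agree, as one checks on $1,E,S,T$. Suppose that $s+u\in\mathcal K$. Using the first expression on $A_+$ and the second on $A_-$, we obtain
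$$\sum_j\big(|\bar u(2j+\delta)|+|\bar u(2j-\delta)|\big)\le\pi(u). \tag{5}$$

The functional $v\mapsto(v(\delta)-v(-\delta))/(2\delta)$ vanishes on $1$ and $E$. Hence it equals $\ell^\delta(v(\cdot+2))-\ell^\delta(v)$ for a finitely supported $\ell^\delta$. As $\delta\to0$, $\ell^\delta$ converges to the functional $\ell^0$ associated in the same way with $v'(0)$.

For $\nu=1$, the spline $a$ of Lemma 9 is a multiple of $E(0)-E$, up to a shift, and the right side of (4) is a multiple of $v'(0)$. Thus $\ell^0(E-E(0))\ne0$. Fix $\varepsilon$ so small that $\ell^\delta(E-E(\delta))\ne0$ and $T(\delta)>0$. With $\ell_0(u)=\ell^\delta(\bar u)$, condition (ii) of Lemma 5 holds, and (5) gives (iii) with $\gamma=0$.

It remains to check (i) on a piece. For each variable, let $g_\pm$ be the monic linear polynomial vanishing at the point of $A_\pm$ on the corresponding side of the piece, or $1$ if there is no such point. The factor $E(x)-E(\delta)$ is divisible by both $g_+(x)$ and $g_-(x)$. The factor $T(y)$ is a sum of a multiple of $g_+(y)$ and a multiple of $g_-(y)$, each of degree at most $m$.

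Hence $w$ is a linear combination of products $\varrho\,G\,\tilde G$ of the following kind:

- $G=g_\pm(x)g_\mp(y)$;
- in each variable, the degree of $\tilde G$ is at most that of $G$;
- $\varrho=\varrho_1(x)\varrho_2(y)$ has nonnegative factors, and $\varrho G^2$ has degree at most $m$ in each variable.

We have $\varrho_1g_\pm^2\le Ca_\pm$ and $\varrho_2g_\mp^2\le Ca_\mp$ on the two sides, so $Cs-\varrho G^2\in\Sigma$. Also $C-\varrho\tilde G^2\in\Sigma$, since $1$ is interior. Expanding
$$\varrho\,\big(\theta G\pm t\tilde G/(2\theta)\big)^2\in\Sigma$$
for a small fixed $\theta>0$, and summing over the products, gives $s+tw+Ct^2\in\Sigma$. □

Together with Proposition 4, this completes the proof of Theorem 2(b).

**5.3. One variable.** Let $d=1$ and $\nu=1$. Now $\mathcal K$ consists of all nonnegative splines. By Lemma 3, $\mu$ and $\mu'$ are represented by nonnegative measures of bounded mass per piece, supported on the zeros of $\lambda$ and $\lambda'$. We regard them as periodic measures on $\mathbb R$.

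The chain of Section 5.1 used a line on which the estimator vanishes, which is impossible here. We show that the zeros of $\lambda$ are too sparse to carry any chain. The first step uses weighted Fekete points.

**Lemma 10.** *Let $s_N\to s$ be splines with $s_N>0$, and let $z$ be an isolated zero of $s$ of order $o$. Put $\rho=\lceil o/2\rceil$. For large $N$ there are monic polynomials $\omega_N$ of degree $\rho$, with real roots tending to $z$, such that $\omega_N^2\le Cs_N$ near $z$. The constant and the neighborhood do not depend on $N$.*

*Proof.* We have $2\le o\le m$, and $o$ can be odd only if $z$ is a knot and $o=m$. Choose a small closed interval $I$ around $z$ on which $s^{(o)}$ is bounded away from zero. Its sign is constant if $o$ is even, and changes at $z$ otherwise. By Rolle's theorem, a $C^{m-1}$ piecewise polynomial whose $o$th derivative is close to $s^{(o)}$ has at most $2\rho-1$ critical points in $I$.

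Choose $x_0,\dots,x_\rho\in I$ maximizing $\prod_{i<j}(x_i-x_j)^2/\prod_is_N(x_i)$. Put
$$\phi_j=\prod_{i\ne j}(x-x_i),\qquad \theta_j=s_N(x_j)/\phi_j(x_j)^2 .$$
By maximality, $\theta_j\phi_j^2\le s_N$ on $I$. If some $x_j$ is an endpoint of $I$, then $\theta_j\ge c$. Otherwise $s_N-\sum_j\theta_j\phi_j^2$ has $\rho+1$ double zeros, and hence $2\rho+1$ critical points. In that case too, some $\theta_j\ge c$.

Take the corresponding $\phi_j$ as $\omega_N$. Any limit $\omega$ of these polynomials satisfies $\omega^2\le Cs$, so it equals $(x-z)^\rho$. □

Give functions with a Lipschitz $(m-1)$st derivative the norm $\max_{i\le m}\|\varphi^{(i)}\|_\infty$. Let $D_j$ be the norm of $\mu-\mu'$ on such functions supported in $[j-1,j+1]$. Put
$$H_j=\max_{[j-1,j+1]}u^2+\int_{[j-1,j+1]}(\lambda'\,d\mu+\lambda\,d\mu').$$

**Lemma 11.** *Let $R=5m+4$. For every $\delta>0$ there is a $C_\delta$ such that, if the counts agree on $[j-R-1,j+R+1]$, then*
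$$D_j\le\delta\max_{|i-j|\le R}D_i+C_\delta\max_{|i-j|\le R}H_i^{1/2}.$$

*Proof.* Take a sequence of counterexamples with $j=0$, and denote the two maxima by $D$ and $H^{1/2}$. Then $D_0\ge\delta D$ and $H^{1/2}/D\to0$. Choose $\eta>0$ with $\eta\ge H$ and $\eta^{1/2}/D\to0$. Since $D$ is bounded, $\eta\to0$. By Lemma 3, we may assume that $\lambda$ converges on $[-R-1,R+1]$ to a nonnegative spline $s$ that vanishes identically on no piece.

Put $U=[-R+1,R-1]$. Apply Lemma 10 to $\lambda+\eta$ at each zero $z\in U$ of $s$, obtaining a degree $\rho_z<m$ and polynomials $\omega_z$. Fix smooth cutoff functions $\zeta_z$, equal to $1$ near $z$, with small disjoint supports.

For $\varphi$ of norm at most $1$ supported in $U$, let $\Pi\varphi$ be the sum over $z$ of $\zeta_z$ times the polynomial of degree less than $\rho_z$ that interpolates $\varphi$ at the roots of $\omega_z$. The interpolation error formula gives $|\varphi-\Pi\varphi|\le C(\lambda+\eta)^{1/2}$. By the Cauchy–Schwarz inequality,
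$$|(\mu-\mu')(\varphi-\Pi\varphi)|\le C\eta^{1/2}=o(D).$$
The functions $\Pi\varphi$ lie in a fixed finite-dimensional space, on which $(\mu-\mu')/D$ is bounded. The interpolants converge to Taylor polynomials, uniformly in $\varphi$. Hence, along a subsequence and on functions supported in $U$, $(\mu-\mu')/D$ converges in norm to a functional
$$\sigma(\varphi)=\sum_z\sum_{i<\rho_z}\alpha_{z,i}\,\varphi^{(i)}(z).$$

This functional is nonzero on functions supported in $[-1,1]$. It annihilates every B-spline supported in $U$, since $|(\mu-\mu')(N_l)|\le CH^{1/2}$ where the counts agree.

Let $\Psi$ be an $(m+1)$-fold primitive of $\sigma$. It is a continuous spline of degree $m$, with knots $z$ of multiplicities $\rho_z$. The numbers $\sigma(N_l)$ are its $(m+1)$st differences at the integers. After subtracting a polynomial of degree $m$, we may therefore assume that $\Psi$ vanishes at all integers of $U$. It does not vanish identically on $(-1,1)$.

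Take a maximal interval $I\subset U$ that meets $(-1,1)$ and contains no subinterval on which $\Psi$ vanishes. Let $J$ be the number of integers in its interior. Each $\rho_z$ is at most two thirds of the order of the zero $z$ of $s$. So (F4), applied to $s$, gives
$$K:=\sum_{z\in I}\rho_z\le\tfrac23(J+m).$$

Now apply (F4) to $\Psi$. If $I$ reaches an end of $U$, then $R-3\le J\le m+K$. This forces $J\le5m$, contrary to the choice of $R$.

Otherwise each end $z$ of $I$ is a knot at which $\Psi$ vanishes to order at least $m+1-\rho_z$. Then $J+2(m+1)\le m+K$, which is again impossible. □

*Proof of the first assertion of Theorem 2(c).* Let the counts agree within distance $r$ of $P_0$, and let $h$ be the exponential weight at $P_0$. Sums below run over one period. We have
$$(\mu-\mu')(hu)=-\int h\,(\lambda'\,d\mu+\lambda\,d\mu').$$
On $[j-1,j+1]$, the function $h\star u-hu$ has norm at most $C\varepsilon h(j)H_j^{1/2}$. Using a smooth partition of unity and (3), we obtain
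$$\sum_jh(j)H_j\le C\varepsilon\sum_jh(j)D_jH_j^{1/2}+C_\varepsilon e^{-\varepsilon r/2}.$$

Square the inequality of Lemma 11, multiply by $h(j)$ and sum. Where the lemma does not apply, use $D_j\le C$. For a small $\delta$ depending only on $m$, the terms with $D_i$ are absorbed, and
$$\sum_jh(j)D_j^2\le C\sum_jh(j)H_j+C_\varepsilon e^{-\varepsilon r/2},$$
with $C$ independent of $\varepsilon\le1$. For a small fixed $\varepsilon$, the last two inequalities give $\|u\|_{P_0}^2\le Ce^{-\varepsilon r/2}$. □

## 6. Conclusion

We have determined when the multivariate Bernstein and WSOS arrival rate estimators are local, for differentiable splines on a uniform periodic mesh with positive, comparable counts. In the nonlocal cases, communication between neighbors cannot give a linear rate of convergence independent of the mesh. This does not conflict with Theorem 9 of [10], whose growth constant may depend on the mesh. Locality can be restored in the Bernstein model by raising the degree to $2k+1$. In the WSOS model it cannot be restored by raising the degree.

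Several questions remain. For WSOS splines with multiple knots, the order of $\operatorname{err}(r)$ is located only between $1/r^2$ and $1/r$. We have not treated merely continuous splines or empty bins, and the univariate classification is incomplete. Finally, our lower bounds use counts that vary on the scale of the mesh, and it would be interesting to know how fast influence decays for typical Poisson samples.
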